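# The smallest sample size for multiple tests of high-dimensional correlations with a Gaussian design and random coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few samples suffice to decide which of $K$ variables are correlated with a $p$-variate response, with prescribed family-wise error rate and power, when $s$ of them are correlated and $p$ is large. The $K$ variables are independent and Gaussian, their regression coefficients are random, the noise level is known, and error probabilities are conditional on the design. We determine the smallest sample size up to a factor $1+o(1)$ whenever $s\to\infty$ and $K/s\to\infty$, with no upper limit on $K$.

If $\log K=o(s)$, the answer is $2\sqrt{s\log(K/s)}$ for a given set of correlated variables and $2\sqrt{es\log(K/s)}$ for all sets at once. If $\log K$ is proportional to $s$, these formulas give way to two explicit curves derived from the Wishart distribution. Above the threshold, a convex procedure attains both targets once the effective dimension of the response is polynomially large in $K$ and in the inverse effect size. Below it, for Gaussian responses, no procedure attains them for any $p$.

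The same thresholds govern the identifiability of nonnegative weights from a covariance matrix. In particular, we remove a logarithmic factor from the known scaling law for that problem.

*Keywords:* Family-wise error rate; HDLSS; Khatri–Rao product; Neighborly polytope; Sample size determination; Wishart distribution.

## 1. Introduction

In high-dimension, low-sample-size (HDLSS) studies, subjects are costly and measurements per subject are plentiful. Hall et al. [13] showed that the Gram matrix of $n$ subjects stabilizes as the dimension $p$ grows. Aoshima and Yata [2] used such geometric representations to derive sample sizes with guaranteed accuracy. Yata and Aoshima [24] did so for correlations. Motivated by pathway analysis, they tested each of $K$ scalar variables for correlation with a $p$-vector, and gave a sample size that controls both the family-wise error rate (FWER) and the power.

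Their theorem treats a fixed $K$ and gives a sufficient sample size for one procedure. It leaves open how small the sample can be for any procedure, and how that minimum grows with $K$. We answer these questions in a model with random coefficients.

The same model appears in signal processing. Pal and Vaidyanathan [22] observed that second moments can identify more than $n$ active variables. For random designs, Fengler et al. [9], Fengler and Jung [10] and Jaensch and Jung [14] used restricted isometries to obtain the sufficient condition $n\ge C\sqrt s\,\log(eK/s)$. Chen et al. [5] found a phase transition numerically. Luo et al. [18] computed its location for fixed $K/s$, assuming a universality conjecture. Rigorous sharp thresholds for the same rank-one random matrices have recently been obtained in ellipsoid fitting [16, 20], where their number is of order $n^2$. To our knowledge, neither the exact order nor the constant was known for our problem when $K/s\to\infty$.

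For $j=1,\dots,n$, we observe $x_j\in\mathbb R^p$ and scalars $y_{j1},\dots,y_{jK}$ with

$$x_j=\sum_{i=1}^K y_{ji}b_i+e_j,\qquad b_i=\theta_i^{1/2}\Gamma\xi_i,\qquad e_j=\tau^{1/2}\Gamma\xi_{K+j}.\tag{1}$$

Here $\theta\in[0,\infty)^K$ is unknown, $\tau\ge0$ is known, and $\Psi=\Gamma\Gamma^T$ is normalized by $\operatorname{tr}\Psi=p$. We assume:

**(A-i)** The entries of $\xi_1,\dots,\xi_{K+n}$ are independent, with mean 0 and variance 1. Their squares have variance at most $\kappa$, where $\kappa\ge2$.

**(A-ii)** The $y_{ji}$ are i.i.d. $N(0,1)$ and independent of the $\xi_i$.

Let $Y=(y_{ji})$ have columns $y_1,\dots,y_K\in\mathbb R^n$, and let $Y_S$ consist of the columns indexed by $S$. Given the coefficients, $\operatorname{Cov}(x_j,y_{ji})=b_i$. The multiple test of correlations in [24] thus becomes

$$H_{0i}:\theta_i=0\quad\text{vs.}\quad H_{1i}:\theta_i>0,\qquad i=1,\dots,K.$$

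Let $D=\{i:\theta_i>0\}$, and let $P_\theta$ denote probability **conditional on $Y$**. Fix $\alpha,\beta\in(0,1/2)$. A procedure $\widehat D$ has FWER at most $\alpha$ if $P_\theta(\widehat D\not\subset D)\le\alpha$ for **every** $\theta\in[0,\infty)^K$. We also require power $P_\theta(D\subset\widehat D)\ge1-\beta$ when

$$|D|\le s\quad\text{and}\quad\min_{i\in D}\frac{\theta_i}{\theta_1+\dots+\theta_K+\tau}\ge\Delta_L.\tag{2}$$

The ratio in (2) is the share of the response variance due to variable $i$, which is the effect size used in [24].

**Remark 1.** Some restriction on the $b_i$ is unavoidable. If they are arbitrary and $K>n$, each $y_i$ is a linear combination of the other columns, and its effect can be reassigned to them. Unknown means cost one sample: multiply the data by an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. The proofs then apply with $n-1$ in place of $n$.

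Section 2 gives a test procedure and reduces the problem to a property of the design. Section 3 determines the smallest sample size and compares it with earlier results. All proofs are in Appendix A.

## 2. Multiple test of high-dimensional correlations

### 2.1. Test procedure

Let $X=[x_1,\dots,x_n]^T$ and $\widehat V=XX^T/p$. For $w\in\mathbb R^K$, write

$$A_w=\sum_i w_iy_iy_i^T,\qquad V(\theta)=A_\theta+\tau I.$$

Let $\omega$ be a known number with

$$\omega^2\ge\frac{\kappa\operatorname{tr}(\Psi^2)}{p^2\min(\alpha,\beta)}.$$

We call $p^2/\operatorname{tr}(\Psi^2)$ the effective dimension. It equals $p$ when $\Psi=I$. Define

$$\widehat\Theta=\{\vartheta\in[0,\infty)^K:\ \|\widehat V-V(\vartheta)\|_F\le\omega\operatorname{tr}V(\vartheta)\},$$

and test by

$$\text{rejecting }H_{0i}\iff\text{no }\vartheta\in\widehat\Theta\text{ has }\vartheta_i=0.\tag{3}$$

Each decision is a second-order cone feasibility problem. The procedure uses neither $s$ nor $\Delta_L$.

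### 2.2. Resolved and masked sets

For a nonempty $S\subset\{1,\dots,K\}$, let

$$\rho(S)=\min\{\|A_h\|_F:\ \|h\|_\infty=1,\ h_j\ge0\text{ for }j\notin S\}.$$

We call $S$ *resolved* if $\rho(S)>0$. We call it *masked* if

$$\sum_{i\in S}y_iy_i^T=\sum_{j\notin S}v_jy_jy_j^T\quad\text{for some }v_j\ge0.\tag{4}$$

A masked set is not resolved.

**Theorem 2.1.** *Assume (A-i), and fix any design $Y$.*

*(i) The test (3) has FWER at most $\alpha$.*

*(ii) If $\omega\sqrt n\le1/2$ and $4\omega\operatorname{tr}V(\theta)<\rho(D)\min_{i\in D}\theta_i$, then $P_\theta(\widehat D=D)\ge1-\min(\alpha,\beta)$.*

*(iii) Suppose that the $\xi_i$ are Gaussian and $D$ is masked. Let $i\in D$ have the smallest $\theta_i$. For every $p$ and $\Psi$, every procedure with FWER at most $\alpha$ has $P_\theta(i\in\widehat D)\le\alpha$.*

**Remark 2.** The set $D$ is resolved exactly when $\theta$ is the only nonnegative solution $\vartheta$ of $A_\vartheta=A_\theta$. This is the identifiability condition of [5, 18], and the condition for exact recovery by nonnegative least squares from $V(\theta)$. Geometrically, it asks whether $D$ indexes a simplicial face of the polytope with vertices $y_iy_i^T/\|y_i\|^2$. Resolving all sets of size $s$ is therefore a question of neighborliness.

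## 3. Sample size determination to control both FWER and power

### 3.1. A bound for all $s$ and $K$

**Theorem 3.1.** *Assume (A-ii). There is an absolute constant $C$ such that, if $1\le s\le K$ and*

$$n\ge C\sqrt{s\log(eK/s)},$$

*then every set of size $s$ is resolved with probability at least $1-e^{-n^2/10}$.*

### 3.2. The smallest sample size

For $0\le x\le1$, define

$$g_1(x)=x+(1-x)\log(1-x)=\sum_{k\ge2}\frac{x^k}{k(k-1)},\qquad g_2(x)=\max_{v\ge1}\frac1v\int_1^v u\,g_1(x/u)\,du.$$

The ratios $g_1(x)/x^2$ and $g_2(x)/x^2$ are continuous and nondecreasing. Their limits at 0 are $1/2$ and $1/(2e)$. Also, $g_1(1)=1$ and $g_2(1)\approx0.254$. Put

$$L=\log(K/s),\qquad n_k=s\,g_k^{-1}\big(\min\{2L/s,\ g_k(1)\}\big),\quad k=1,2.\tag{5}$$

If $\log K=o(s)$, then

$$n_1\sim2\sqrt{s\log(K/s)},\qquad n_2\sim2\sqrt{es\log(K/s)}.\tag{6}$$

At the other end, $n_1=s$ once $L\ge s/2$, and $n_2=s$ once $L\ge g_2(1)s/2\approx0.127s$.

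In the rest of this subsection, $s\to\infty$, $K/s\to\infty$ at any rate, and $\varepsilon\in(0,1)$ is fixed. The abbreviation "w.h.p." means with probability tending to one over the design. We begin with a set fixed before the design is drawn.

**Theorem 3.2.** *Assume (A-ii), and let $S$ be a nonrandom set of size $s$.*

*(i) If $n\ge(1+\varepsilon)n_1$, then w.h.p. $\rho(S)\ge K^{-14}$.*

*(ii) If $n\le(1-\varepsilon)n_1$, then w.h.p. $S$ is masked.*

A guarantee for all $\theta$ satisfying (2) must cover all sets at once.

**Theorem 3.3.** *Assume (A-ii).*

*(i) If $n\ge(1+\varepsilon)n_2$, then w.h.p. $\rho(S)\ge K^{-14}$ for every set $S$ of size at most $s$.*

*(ii) If $n\le(1-\varepsilon)n_2$, then w.h.p. some set of size $s$ is masked.*

**Corollary 3.1.** *Assume (A-i) and (A-ii).*

*(i) Let $n=\lceil(1+\varepsilon)n_2\rceil$ and $\omega\le\Delta_LK^{-16}$. Then w.h.p. the test (3) has FWER at most $\alpha$, and power at least $1-\beta$ for every $\theta$ satisfying (2).*

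*(ii) Let $n\le(1-\varepsilon)n_2$ and $\Delta_L<1/s$, and let the $\xi_i$ be Gaussian. Then w.h.p. there is a $\theta$ satisfying (2), with $|D|=s$, such that the following holds for every $p$. Every procedure with FWER at most $\alpha$ selects each member of $D$ with probability at most $\alpha$.*

*If power is required only for one nonrandom set $D$ of size $s$, both statements hold with $n_1$ in place of $n_2$.*

**Remark 3.** The curves have a simple informal explanation. The cone generated by the matrices $y_jy_j^T$ contains a typical matrix $A$ when the Kullback–Leibler divergence of $N(0,A)$ from $N(0,I)$ is below $L$. For $A=Y_SY_S^T/s$, that divergence is about $sg_1(n/s)/2$, which gives $n_1$. Among roughly $e^{sL}$ sets $S$, some have a matrix $A$ as close to $I$ as if it came from $vs$ vectors, with $v>1$. Optimizing over $v$ gives $n_2$.

The main work is to exclude every other way in which a set could fail to be resolved. Lemmas A.2–A.4 do this with one inequality, valid for all $K$.

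### 3.3. Comparison with earlier results

Theorem 3.1 improves the identifiability condition that follows from [9, 10, 14] by a factor $\sqrt{\log(eK/s)}$ in $n$, for real Gaussian designs. Theorem 3.2 shows that the new order is optimal when $K/s\to\infty$ and $\log K=O(s)$.

For $m$ unstructured Gaussian measurements, Donoho and Tanner [7] obtained the sparse-limit conditions $m>2s\log(K/m)$ for a given support and $m>2es\log(K/m)$ for all supports. Formula (6) agrees with these for $m=n^2/2$. It thus confirms the sparse limit of the conjecture in [18]. However, $g_1(x)>x^2/2$ and $g_2(x)>x^2/(2e)$ for $x>0$. Hence those constants overstate the sample size when $\log K$ is of order $s$.

If one formally lets $K\to\infty$ in formula (23) of [24], with $s$ equal effects, its leading term is at least about $4\sqrt{s\log K}$. That term grows further when the effects are unequal. The thresholds (5) do not depend on the sizes of the effects, which enter only through the required $p$.

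**Remark 4.** We do not determine the sharp constant for bounded $K/s$, and we do not treat correlated design variables or unknown $\tau$. The powers of $K$ above are crude and show only that a polynomial dimension suffices. With their larger $n$, Fengler et al. [9] need a much smaller $p$.

## Appendix A.

Throughout, $C$ denotes an absolute constant that may change between occurrences, $m=n(n+1)/2$, and $\langle A,B\rangle=\operatorname{tr}(AB)$. A *Gaussian matrix* has i.i.d. $N(0,1)$ entries. For positive definite $A$, written $A\succ0$, let

$$J(A)=\tfrac12(\operatorname{tr}A-n-\log\det A).$$

Set $J(A)=\infty$ otherwise. For real $u\ge n$, let $\mathcal W_u$ be the law with density

$$N_u^{-1}e^{-uJ(A)}(\det A)^{-(n+1)/2},\qquad N_u=(2e/u)^{un/2}\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma\Big(\frac{u-j}2\Big).$$

For integer $u$, this is the law of $GG^T/u$, where $G$ is an $n\times u$ Gaussian matrix. The density is log-concave if $u\ge n+1$. Since $J\ge0$, the constant $N_u$ decreases in $u$.

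For $n\le s$ and $u\ge n$, put

$$d(u)=\frac u2g_1(n/u),\qquad F=\frac s2g_2(n/s)=\max_{t\ge s}\frac1t\int_s^td(u)\,du.$$

The function $ud(u)$ is nonincreasing and lies in $[n^2/4,n^2/2]$. A maximizer $t_*$ satisfies $t_*d(t_*)=\int_s^{t_*}d(u)\,du$. Therefore

$$d(t_*)=F,\qquad e^{1/2}\le t_*/s\le e,\qquad F\asymp n^2/s.\tag{A.1}$$

Besides standard Gaussian concentration, we use the following facts.

**(F1)** (Chikuse [6].) Let $U$ be uniform among $r\times k$ matrices with orthonormal rows. For $B\succ0$,
$$E\det(UBU^T)^{-k/2}=(\det B)^{-r/2}.$$

**(F2)** Let $G$ be an $r\times N$ Gaussian matrix with $N\ge20$ and $r\le N/2$. For $0<a\le N/10$,
$$E\det(GG^T)^{-a}\le(N/4)^{-ar}.$$
This follows from Bartlett's decomposition and $E(\chi_k^2)^{-a}\le(k-2a-2)^{-a}$.

**(F3)** (The slicing theorem of Klartag and Lehec [15], in its form for densities.) A log-concave probability density on $\mathbb R^t$ with covariance matrix $B$ is bounded by $C^t(\det B)^{-1/2}$.

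**(F4)** Let $G$ be a Gaussian matrix, and let $O$ be independent and uniform on $SO(s)$, $s\ge3$. For locally Lipschitz $f$ and $q\ge2$,
$$\|f-Ef\|_{L^q}\le C\sqrt q\,\Big\|\,\|\nabla_Gf\|_F+s^{-1/2}\|\nabla_Of\|_F\Big\|_{L^q}.$$
This is the moment inequality of Aida and Stroock [1], applied with the logarithmic Sobolev inequalities of the two factors; see [19, Chapter 5].

**(F5)** (Chen and Dongarra [4]; see [12, Proposition 10.4].) Let $G$ be an $n\times t$ Gaussian matrix with $n\ge2$ and $t\ge n+4$. For $x\ge1$, its least singular value satisfies
$$P\Big\{\sigma_{\min}(G)^{-1}\ge\frac{xe\sqrt t}{t-n+1}\Big\}\le x^{-(t-n+1)}.$$

**Proof of Theorem 2.1.** Write $V=V(\theta)$. We have $X=[Y\operatorname{diag}(\theta)^{1/2},\tau^{1/2}I]\,\Xi\,\Gamma^T$, where $\Xi$ has rows $\xi_i^T$. Thus $\widehat V_{ab}$ is a quadratic form in the entries of $\Xi$. Its mean is $V_{ab}$, and its coefficient matrix has squared Frobenius norm at most $V_{aa}V_{bb}\operatorname{tr}(\Psi^2)/p^2$. By (A-i),

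$$E_\theta\|\widehat V-V\|_F^2\le\kappa(\operatorname{tr}V)^2\operatorname{tr}(\Psi^2)/p^2.$$

Markov's inequality gives $P_\theta(\theta\in\widehat\Theta)\ge1-\min(\alpha,\beta)$. On that event no true null is rejected, which proves (i).

On the same event, take $\vartheta\in\widehat\Theta$ and $h=\vartheta-\theta$. Then
$$\|A_h\|_F\le2\omega\operatorname{tr}V+\omega\sqrt n\|A_h\|_F.$$
Since $h\ge0$ off $D$, we get $\rho(D)\|h\|_\infty\le4\omega\operatorname{tr}V$. Hence $\vartheta_i>0$ for all $i\in D$, which proves (ii).

For (iii), take $v$ from (4), extend it by zero on $D$, and put $\theta'=\theta+\theta_i(v-\mathbf 1_D)$. Then $\theta'\ge0$, $\theta'_i=0$ and $V(\theta')=V(\theta)$. The Gaussian law of $X$ depends on $\theta$ only through $V(\theta)$. So $P_\theta(i\in\widehat D)=P_{\theta'}(i\in\widehat D)\le\alpha$. ∎

**Lemma A.1.** *Let $A\sim\mathcal W_u$. Then $EJ(A)=-\partial_u\log N_u\ge n(n-1)/(4u)$. As $n\to\infty$, uniformly in $u\ge n$,*

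$$EJ(A)=d(u)\{1+o(1)\},\qquad\operatorname{Var}J(A)=o\{d(u)^2\}.$$

**Proof of Lemma A.1.** Let $\psi$ be the digamma function. Differentiating $\log N_u$ gives

$$EJ(A)=\frac12\sum_{j=0}^{n-1}\Big\{\log\frac u2-\psi\Big(\frac{u-j}2\Big)\Big\},\qquad\operatorname{Var}J(A)=\sum_{j=0}^{n-1}\Big\{\frac14\psi'\Big(\frac{u-j}2\Big)-\frac1{2u}\Big\}.$$

Since $0\le\log x-\psi(x)\le1/x$, the mean exceeds $-\frac12\sum_j\log(1-j/u)$ by a nonnegative term of order at most $n\log n/u$. This gives the lower bound. The last sum differs from $-\frac12\int_0^n\log(1-x/u)\,dx=d(u)$ by $O(n\log n/u)$. Finally, $\psi'(x)\le x^{-1}+x^{-2}$ bounds the variance by $O(n^2\log n/u^2)$. ∎

In the next two lemmas, $Y$ has $t$ columns and

$$n\le s<t\le n^2/40,\qquad\mathcal O=\mathbb R^s\times(-\infty,0)^{t-s}.\tag{A.2}$$

Fix $w\in\mathbb R^t$. The map $Y\mapsto A_w=Y\operatorname{diag}(w)Y^T$ is a submersion wherever $A_w\succ0$. The maps $Y\mapsto BY$ and $A\mapsto BAB^T$ have Jacobians $|\det B|^t$ and $|\det B|^{n+1}$. The coarea formula therefore gives a measure $\lambda_w$ on $\{Z:Z\operatorname{diag}(w)Z^T=I\}$ such that, for measurable $f\ge0$,

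$$\int_{A_w\succ0}f(Y)\,dY=\int_{A\succ0}(\det A)^{(t-n-1)/2}\int f(A^{1/2}Z)\,\lambda_w(dZ)\,dA.\tag{A.3}$$

Let $\phi$ be the density of an $n\times t$ Gaussian matrix. Then

$$f_w(A)=(\det A)^{(t-n-1)/2}\int\phi(A^{1/2}Z)\,\lambda_w(dZ)$$

is a version of the density of $A_w$ on $\{A\succ0\}$. It is lower semicontinuous by Fatou's lemma.

**Lemma A.2.** *Under (A.2), $\int_{\mathcal O}f_w(I)\,dw\le(C/t)^t/N_s$.*

**Proof of Lemma A.2.** It suffices to treat each of the $2^s$ orthants in $\mathcal O$. Let $w$ have $k\le s$ positive entries, forming a vector $a$, and $\ell=t-k$ negative entries, forming $-v$. We may assume $k\ge n$, since otherwise $f_w=0$. Write $A_w=A_+-A_-$ for the two independent parts.

*The positive part.* The polar decomposition of the corresponding $k$ columns gives $A_+=W^{1/2}TW^{1/2}$. Here $W\sim\mathcal W_k$ and $T=kU\operatorname{diag}(a)U^T$, where $U$ is independent of $W$ and uniform among $n\times k$ matrices with orthonormal rows.

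The matrix $T^{1/2}WT^{1/2}$ has the same eigenvalues as $A_+$, and both laws are invariant under orthogonal conjugation. The two laws therefore coincide. Thus $A_+$ has density

$$f_+(A)=N_k^{-1}(\det A)^{-(n+1)/2}E\,e^{-kJ(B)},\qquad B=T^{-1/2}AT^{-1/2}.$$

Suppose that $A\succeq I$. Applying $1+1/b\le e^b/b$ to the eigenvalues of $B$ gives

$$\det(I+T)\le\det(A+T)=\det A\,\det(I+B^{-1})\le e^{n+2J(B)}\det A.$$

Consequently,

$$e^{-kJ(B)}\le e^{-4kJ(B)/n}\le e^{2k}(\det A)^{2k/n}\det(I+T)^{-2k/n}.$$

Since $I+T=U\{I+k\operatorname{diag}(a)\}U^T$, Jensen's inequality and (F1) give
$$E\det(I+T)^{-2k/n}\le\prod_i(1+ka_i)^{-2}.$$
Put $r=\lfloor n/2\rfloor$. By (A.2), $(n+1)/2-2k/n\ge r/2$. Hence

$$f_+(A)\le e^{2k}N_s^{-1}(\det A)^{-r/2}\prod_i(1+ka_i)^{-2}\qquad(A\succeq I).$$

For almost every $A\succ I$, we have $f_w(A)=Ef_+(A+A_-)$. Let $A\to I$ and use lower semicontinuity to obtain

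$$f_w(I)\le e^{2k}N_s^{-1}\prod_i(1+ka_i)^{-2}\;E\det(I+A_-)^{-r/2}.$$

The product integrates over $a$ to $k^{-k}\le e^tt^{-k}$.

*The negative part.* Let $G$ be an independent $r\times n$ Gaussian matrix. Then $\det(I+A_-)^{-r/2}=E_G\exp(-\sum_jv_j\|Gy_j\|^2/2)$. With $y\sim N(0,I)$, this gives

$$\int_{v>0}E\det(I+A_-)^{-r/2}\,dv=E_G\big(2E_y\|Gy\|^{-2}\big)^\ell.$$

Given $G$, the variable $\|Gy\|^2$ has the law of $\chi_r^2\,u^TGG^Tu$, with $u$ an independent uniform unit vector in $\mathbb R^r$. Jensen's inequality and (F1) yield
$$E_y\|Gy\|^{-2}\le(r-2)^{-1}\det(GG^T)^{-1/r}.$$
Since $\ell/r\le n/10$, (F2) bounds the integral by $(C/n^2)^\ell\le(C/t)^\ell$. Multiplying the two bounds completes the proof. ∎

**Lemma A.3.** *Under (A.2), let $\mathcal E$ be the event that some $w\in\mathcal O$ satisfies*

$$A_w\succ0\quad\text{and}\quad y_i^TA_w^{-1}y_i=\|y_i\|^2\quad(i=1,\dots,t).\tag{A.4}$$

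*Then $P(\mathcal E)\le(Cn/\sqrt t)^tN_t/N_s$.*

**Proof of Lemma A.3.** We use a Kac–Rice count. Rescaling a column can be absorbed in $w$, so $\mathcal E$ depends only on the directions of the $y_i$. Since $P(\|y_i\|^2<2n)\ge1/2$, we have $P(\mathcal E)\le2^tP(\mathcal E')$, where $\mathcal E'=\mathcal E\cap\{\max_i\|y_i\|^2<2n\}$.

Where $A_w\succ0$, put $Z=A_w^{-1/2}Y$, with columns $z_i$, and let $\zeta_i(w)=\|z_i\|^2-\|y_i\|^2$. The Jacobian matrix of $\zeta$ is $-H$, where $H_{ij}=(z_i^Tz_j)^2$. Almost surely the $y_iy_i^T$ are linearly independent, and then $H\succ0$. Define

$$\chi(w,Y)=1\{A_w\succ0,\ \max_i\|z_i\|^2<2n\}\exp\Big\{-\frac12\sum_i\zeta_i-\frac t2(\operatorname{tr}A_w-n)\Big\}.$$

Multiplying (A.4) by $w_i$ and summing shows that $\operatorname{tr}A_w=n$ at a solution. On $\mathcal E'$, the function $\chi$ is thus continuous near the solution and equals 1 there.

Let $B_\delta$ be the ball of radius $\delta$ about 0 in $\mathbb R^t$. The inverse function theorem and Fatou's lemma give

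$$P(\mathcal E')\le\liminf_{\delta\to0}\int_{\mathcal O}\frac{E[\chi\det H\;1\{\zeta\in B_\delta\}]}{\operatorname{vol}B_\delta}\,dw.$$

Note that $\phi(Y)\exp(-\sum_i\zeta_i/2)=\phi(Z)$. By (A.3), the integrand equals

$$N_t\int_{\max_i\|z_i\|^2<2n}\phi(Z)\det H\;\frac{P_A\{(z_i^T(I-A)z_i)_{i\le t}\in B_\delta\}}{\operatorname{vol}B_\delta}\,\lambda_w(dZ),$$

where $A\sim\mathcal W_t$ and $Z$ is held fixed.

The vector $(z_i^T(I-A)z_i)_{i\le t}$ is an affine image of a log-concave law, and its covariance matrix is $2H/t$. By (F3), the ratio is at most $(C\sqrt t)^t(\det H)^{-1/2}$. Hadamard's inequality gives $(\det H)^{1/2}\le(2n)^t$. So the integrand is at most $N_t(Cn\sqrt t)^tf_w(I)$, and Lemma A.2 completes the proof. ∎

We return to $K$ columns. Almost surely, any $n$ or fewer of them are linearly independent. So are any $m$ or fewer of the matrices $I,y_1y_1^T,\dots,y_Ky_K^T$. We work on this event.

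For a set $T$ with $|T|<m$, define a nonzero symmetric matrix $Q_T$ as follows.

- If $|T|<n$, take the projector onto the orthogonal complement of $\{y_i:i\in T\}$.
- If $|T|\ge n$, the function $w\mapsto J(A_w)$ on $\mathbb R^T$ is strictly convex on its nonempty domain and has compact sublevel sets. Take $A_w^{-1}-I$ at its minimizer.

In either case, rescale so that $\|Q_T\|_F=1$. The matrix $Q_T$ depends only on $Y_T$. Since

$$\partial J(A_w)/\partial w_i=-\tfrac12y_i^T(A_w^{-1}-I)y_i,\tag{A.5}$$

we have $y_i^TQ_Ty_i=0$ for all $i\in T$. Call $T$ *supporting* if $y_j^TQ_Ty_j\ge0$ for every $j\le K$. Every set of size less than $n$ is supporting.

Every subset $S$ of a supporting set $T$ is resolved. Indeed, suppose that $A_h=0$ and $h\ge0$ off $S$. Then $\langle Q_T,A_h\rangle=0$ forces $h$ to be supported on $\{j:y_j^TQ_Ty_j=0\}$. This set has fewer than $m$ members, because $Q_T\ne0$. Linear independence now gives $h=0$.

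**Lemma A.4.** *Let $n\le s<t\le n^2/40$ and $|S|=s$. The probability that $S$ lies in no supporting set of size less than $t$ is at most*

$$\binom{K-s}{t-s}\Big(\frac{Cn}{\sqrt t}\Big)^t\frac{N_t}{N_s}.\tag{A.6}$$

**Proof of Lemma A.4.** We run an active-set argument, as in [17]. Call $R\subset S^c$ *critical* if the minimizer of $J(A_w)$ over $\mathbb R^{S\cup R}$ has $w_j<0$ for all $j\in R$. The empty set is critical.

Suppose that $R$ is critical, and that $T=S\cup R$ has size less than $t$ but is not supporting. Choose $j$ with $y_j^TQ_Ty_j<0$. By (A.5), decreasing $w_j$ from zero lowers $J(A_w)$. Now minimize over $w\in\mathbb R^{T\cup\{j\}}$ subject to $w\le0$ off $S$. The negative coordinates off $S$ form a new critical set. Its minimum is strictly smaller, and its size is at most $|R|+1$.

No critical set can recur. The process therefore ends either at a supporting set of size less than $t$, or at a critical set of size exactly $t-s$. In the second case, the columns in $S\cup R$ satisfy (A.4). Apply Lemma A.3 and a union bound over $R$. ∎

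**Proof of Theorem 3.1.** If $n>s$, every set of size $s$ is supporting. Otherwise take $t=2s$, which satisfies $t\le n^2/40$ when the constant in the theorem is large. Lemma A.1 gives $N_t/N_s\le2^{-n(n-1)/4}$. Summing (A.6) over $S$ bounds the failure probability by

$$(eK/s)^{2s}(Cn^2/s)^s\,2^{-n(n-1)/4}.$$

This is at most $e^{-n^2/10}$ when $n^2/\{s\log(eK/s)\}$ exceeds a large absolute constant. ∎

**Lemma A.5.** *Suppose that $s\to\infty$, $n^2/s\to\infty$ and $n=o(K)$. Then w.h.p. $\rho(S)\ge K^{-14}$ for every $S$ contained in a supporting set of size at most $3s$.*

**Proof of Lemma A.5.** W.h.p. $\max_i\|y_i\|^2\le K$. On that event,

$$\|A_h\|_F\le K\|h\|_1\le K^2\|h\|_\infty.\tag{A.7}$$

Suppose that a fixed $h$ has at least $r\le n/100$ entries of modulus at least $a$. Let $Y_{(1)}$ and $Y_{(2)}$ be disjoint blocks of $N=\lfloor n/2\rfloor$ rows of $Y$. The cross data matrix $B=Y_{(1)}\operatorname{diag}(h)Y_{(2)}^T$ is a submatrix of $A_h$. Integrate first over $Y_{(1)}$, and then apply (F2) with exponent $N/10$. With $G$ an $r\times N$ Gaussian matrix, we obtain

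$$Ee^{-\|B\|_F^2/(2\delta^2)}\le E\det\{I+(a/\delta)^2GG^T\}^{-N/2}\le(\delta/a)^{Nr/5}.$$

Taking $\delta=a/K$ gives

$$P(\|A_h\|_F\le a/K)\le2K^{-nr/12}.\tag{A.8}$$

Put $r_0=\lfloor n/100\rfloor$, and consider vectors with $\|h\|_\infty=1$.

First let $h$ have at most $r_0$ nonzero entries. Round them away from zero to multiples of $K^{-4}$. There are at most $K^{6r_0}$ rounded vectors. By (A.8) with $r=a=1$, and by (A.7), w.h.p. all such $h$ satisfy $\|A_h\|_F\ge K^{-1}/2$.

Next let $h$ have at most $6s$ nonzero entries. If fewer than $r_0$ of them have modulus at least $K^{-4}$, the preceding bound and (A.7) give $\|A_h\|_F\ge K^{-1}/4$. Otherwise, round away from zero to multiples of $K^{-8}$. There are at most $K^{60s}$ rounded vectors, and (A.8) applies with $r=r_0$ and $a=K^{-4}$. Since $s=o(nr_0)$, w.h.p.

$$\|A_h\|_F\ge\tfrac12K^{-5}\|h\|_\infty\quad\text{whenever }h\text{ has at most }6s\text{ nonzero entries}.\tag{A.9}$$

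Now fix $T$ with $|T|\le3s$. The matrix $Q_T$ has an eigenvalue of modulus at least $n^{-1/2}$. For $j\notin T$, condition on the coordinates of $y_j$ along the other eigenvectors. This gives
$$P(|y_j^TQ_Ty_j|<K^{-7}\mid Y_T)\le2n^{1/4}K^{-7/2}\le K^{-3}.$$
These events are conditionally independent over $j$. Hence, except with probability $K^{3s}K^{3s}K^{-9s}$, every such $T$ has fewer than $3s$ of these exceptional indices.

Let $T\supset S$ be supporting, and let $T'$ consist of $T$ and its exceptional indices. If $h\ge0$ off $S$, then

$$K^{-7}\sum_{j\notin T'}h_j\le\langle Q_T,A_h\rangle\le\|A_h\|_F.$$

By (A.7) and (A.9), the restriction of $h$ to $T'$ has supremum norm at most $2K^5(1+K^8)\|A_h\|_F$. Thus $\|h\|_\infty\le K^{14}\|A_h\|_F$. ∎

**Proof of Theorems 3.2(i) and 3.3(i).** Adding rows cannot decrease $\rho(S)$, and neither can shrinking $S$. So take $n=\lceil(1+\varepsilon)n_k\rceil$ and $|S|=s$. Then $n^2/s\asymp\min(L,s)\to\infty$ and $n=o(K)$.

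By Lemma A.5, it suffices to find supporting sets of size at most $3s$. This is immediate if $n>s$. Suppose that $n\le s$. Then $g_k(n_k/s)=2L/s$ and $n^2\asymp sL$. For $s<t\le3s$, the middle factor of (A.6) is $\exp\{O(s\log L)\}=\exp\{o(sL)\}$.

For $k=1$, monotonicity of $g_1(x)/x^2$ gives $d(s)\ge(1+\varepsilon)^2L$. Take $t=\lceil(1+\eta)s\rceil$ with a small fixed $\eta>0$. By Lemma A.1 and uniform continuity of $g_1(x)/x^2$, we can choose $\eta$ so that eventually

$$\log(N_s/N_t)=\{1+o(1)\}\int_s^td(u)\,du\ge(1+\varepsilon)(t-s)L.$$

The binomial coefficient in (A.6) is at most $\exp[(t-s)\{L+O(1)\}]$. Hence (A.6) tends to zero.

For $k=2$, we similarly have $F\ge(1+\varepsilon)^2L$. Take $t=\lceil t_*\rceil$. Then eventually
$$\log(N_s/N_t)\ge\{1-o(1)\}t_*F\ge(1+\varepsilon)tL.$$
Also, $\binom Ks\binom{K-s}{t-s}\le(2eK/t)^t=\exp[t\{L+O(1)\}]$. Hence the sum of (A.6) over all $S$ tends to zero. ∎

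The next lemma follows the principle of Dyer et al. [8], which compares the logarithm of the number of random points with a large deviation rate.

**Lemma A.6.** *Let $L\to\infty$ and $n^2=O(sL)$. Let $A\succ0$ be nonrandom, with $\|A\|_{\rm op}=o(L)$ and $J(A)\le(1-\eta)L$ for a fixed $\eta\in(0,1)$. Given at least $K/2$ independent $N(0,I_n)$ vectors $y_j$, w.h.p. $A$ is a nonnegative combination of the $y_jy_j^T$.*

**Proof of Lemma A.6.** Let $\nu=N(0,A)$, and let $\ell(y)$ be its log likelihood ratio against $N(0,I)$. Under $\nu$, the mean of $\ell$ is $J(A)$. Its variance is

$$\tfrac12\|A-I\|_F^2\le2\max(1,\|A\|_{\rm op})J(A)=o(L^2),$$

where we used $(b-1)^2\le2\max(1,b)(b-1-\log b)$. So $B=\{\ell\le(1-\eta/2)L\}$ satisfies $\nu(B)\to1$.

Retain each $y_j$ independently with probability $1_B(y_j)\exp\{\ell(y_j)-(1-\eta/2)L\}$. Given their number, the retained points are i.i.d. from $\nu(\cdot\mid B)$. That number is binomial with mean at least $\nu(B)se^{\eta L/2}/2$. Its ratio to $m$ therefore tends to infinity in probability.

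The sets $\{y:y^TQy<0\}$ form a class of VC dimension at most $m$. By the uniform law of large numbers [23], w.h.p. each such set of $\nu(\cdot\mid B)$-probability at least $1/100$ contains a retained point.

Suppose that $A$ is not in the cone. Farkas' lemma gives a symmetric $Q$ with $\langle Q,A\rangle<0$ and $y_j^TQy_j\ge0$ for all $j$. Under $\nu$, the variable $W=y^TQy-\langle Q,A\rangle$ is centered and satisfies $EW^4\le15(EW^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$\nu(y^TQy<0)\ge\nu(W<0)\ge\frac{(E|W|)^2}{4EW^2}\ge\frac1{60}.$$

On the preceding event, some retained point then has $y_j^TQy_j<0$. This is a contradiction. ∎

Put $\varphi(\sigma)=(\sigma^2-1)/2-\log\sigma$. Then $J(BB^T)=\sum_a\varphi(\sigma_a)$, where the $\sigma_a$ are the singular values of $B$.

The next proof uses an overlap calculation for a planted model, in the spirit of [21]. It then uses Frieze's device [11] of combining a weak probability bound with concentration.

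**Lemma A.7.** *Let $n<s$, $n^2/s\to\infty$ and $F\le(1-\eta)\log M$ for a fixed $\eta>0$. Divide $sM$ independent $N(0,I_n)$ vectors into $s$ groups of size $M$. W.h.p. there are a set $S$, with one member from each group, and numbers $\sigma_1^\circ,\dots,\sigma_n^\circ\in[0.1,2]$ such that*

$$\sum_a\varphi(\sigma_a^\circ)\le\{1+o(1)\}F,\qquad\sum_a(\sigma_a-\sigma_a^\circ)^2=o(F),$$

*where $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $Y_S/\sqrt s$.*

**Proof of Lemma A.7.** *Step 1: a tilted law.* Take $t=\lceil t_*\rceil$, so that $1.6s\le t\le3s$. Let $\mu$ be the law on $n\times s$ matrices whose density with respect to the Gaussian law is

$$r(B)=e^{-(t-s)J(BB^T/s)}N_s/N_t.$$

Under $\mu$, we have $BB^T/s\sim\mathcal W_t$. Moreover, $B$ can be represented as

$$B=(s/t)^{1/2}(GG^T)^{1/2}U.\tag{A.10}$$

Here $G$ is an $n\times t$ Gaussian matrix, and $U$ consists of the first $n$ rows of an independent uniform $O\in SO(s)$.

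By Lemma A.1, (A.1) and the usual bounds on extreme singular values, there is a closed set $\mathcal G$ with $\mu(\mathcal G)\to1$ and the following property. For $B\in\mathcal G$, the singular values of $B/\sqrt s$ lie in $[0.1,2]$, and $J(BB^T/s)\le\{1+o(1)\}F$. Lemma A.1 and (A.1) also give

$$E_\mu\log r=\log(N_s/N_t)-(t-s)E_\mu J(BB^T/s)=\{1+o(1)\}sF\le s\log M.$$

For $T\subset\{1,\dots,s\}$, let $r_T$ be the marginal density ratio of the columns in $T$. By exchangeability, $E_\mu\log r_T$ depends only on $|T|$. Its successive increments are expected conditional divergences from $N(0,I)$. They are nondecreasing, by exchangeability and convexity of the divergence. Hence

$$E_\mu\log r_T\le\frac{|T|}sE_\mu\log r\le|T|\log M.\tag{A.11}$$

*Step 2: concentration of all marginals.* In this step, $\sigma=(\sigma_a)$ denotes the singular values of $G/\sqrt t$, which are also those of $B/\sqrt s$. We have

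$$\|\nabla\log r\|_F^2=\frac{(t-s)^2}s\sum_a(\sigma_a-\sigma_a^{-1})^2\le4s(1+\sigma_n^{-1})^2\|\sigma-\mathbf 1\|^2.$$

Both $\sigma_1$ and $\|\sigma-\mathbf 1\|$ are $t^{-1/2}$-Lipschitz in $G$. Also,
$$E\|\sigma-\mathbf 1\|^2\le E\|GG^T/t-I\|_F^2=n(n+1)/t.$$
Since $t-n\ge0.6s$, Gaussian concentration and (F5) give

$$\|\sigma_1\|_{L^{s/2}}\le C,\qquad\|\sigma_n^{-1}\|_{L^{s/2}}\le C,\qquad\big\|\,\|\sigma-\mathbf 1\|\,\big\|_{L^{s/2}}\le Cn/\sqrt s.$$

The identity $\nabla\log r_T=E_\mu(\nabla_{B_T}\log r\mid B_T)$ shows that each $L^q(\mu)$ norm of $\|\nabla\log r_T\|_F$, $q\geq 1$, is at most that of $\|\nabla\log r\|_F$.

The map $G\mapsto(GG^T)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [3]. For $f=\log r_T$, viewed as a function of $(G,O)$ through (A.10), the gradient term in (F4) is therefore at most $(\sqrt2+\sigma_1)\|\nabla\log r_T\|_F$. Hölder's inequality and (F4), with $q=s/6$, yield

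$$\|\log r_T-E_\mu\log r_T\|_{L^q(\mu)}\le Cn\sqrt s.$$

To justify (F4) near zeros of $r_T$, apply it to $\log(r_T+\delta)$, whose gradient is smaller, and let $\delta\downarrow0$. There are $2^s$ sets $T$, and $2^{s/q}=64$. With (A.11), we get

$$E_\mu\max_T\{\log r_T-|T|\log M\}\le Cn\sqrt s.\tag{A.12}$$

*Step 3: existence.* Let $P_0$ be the law of the $sM$ vectors. Define $P_1$ by choosing one index uniformly from each group and giving those $s$ columns the law $\mu$. Then $dP_1/dP_0=M^{-s}\sum_Sr(Y_S)$.

At most $M^{s-|T|}$ sets $S$ agree with the chosen one exactly in the groups $T$. Condition on the chosen indices and columns, and apply Jensen's inequality. By (A.12),

$$\mathrm{KL}(P_1\|P_0)\le E_\mu\log\sum_TM^{-|T|}r_T\le s\log2+Cn\sqrt s=o(n^2).$$

Let $\mathcal E$ be the event that $Y_S\in\mathcal G$ for some $S$. Then $P_1(\mathcal E)\to1$. The inequality
$$\mathrm{KL}(P_1\|P_0)\ge P_1(\mathcal E)\log\{1/P_0(\mathcal E)\}-\log2$$
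gives $P_0(\mathcal E)\ge e^{-o(n^2)}$.

The function $\Delta(Y)=\min_S\operatorname{dist}_F(Y_S,\mathcal G)$ is 1-Lipschitz and vanishes on $\mathcal E$. Gaussian concentration gives $P_0(\mathcal E)\le\exp\{-(E_0\Delta)^2/2\}$, so $E_0\Delta=o(n)$. Thus w.h.p. some $Y_S$ is within $o(n)$ of some $B\in\mathcal G$.

Take the $\sigma_a^\circ$ to be the singular values of $B/\sqrt s$. The vector of singular values is 1-Lipschitz in Frobenius norm, and $F\asymp n^2/s$. This gives the result. ∎

**Proof of Theorems 3.2(ii) and 3.3(ii).** Masking is preserved by deleting rows and by adding columns. We may therefore take $n=\lfloor(1-\varepsilon)n_k\rfloor$. If $L>s$, we may also reduce $K$ to $\lfloor se^s\rfloor$, which leaves $n_1=n_2=s$ unchanged. Then $L\asymp n^2/s$ and $L=O(n)$.

For $k=1$, let $A=Y_SY_S^T/s$. By Lemma A.1, w.h.p.
$$J(A)=\{1+o(1)\}d(s)\le(1-\varepsilon)L.$$
Also, $\|A\|_{\rm op}\le9$ w.h.p. Apply Lemma A.6, conditionally on $Y_S$, to the other columns. This gives (4).

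For $k=2$, start with a Gaussian design $Y'$ having $n'=\lfloor(1-\varepsilon/2)n_2\rfloor$ rows. In dimension $n'$, we have $F\le(1-\varepsilon/2)^2L$. Apply Lemma A.7 to the first $sM$ columns, where $M=\lfloor K/(2s)\rfloor$. We obtain $S$, $\sigma$ and $\sigma^\circ$.

A few of the $\sigma_a$ may be near zero, and we repair this by a projection. Let $\Pi$ be independent and uniform among $n\times n'$ matrices with orthonormal rows. Then $Y=\Pi Y'$ is a Gaussian design with $n$ rows. Put $A=Y_SY_S^T/s$.

Let $\mathcal V$ be the span of the left singular vectors of $Y'_S$ with $\sigma_a<0.05$. Its dimension is $o(L)=o(n)$. Concentration on the sphere and a net of the unit sphere of $\mathcal V$ show that w.h.p.
$$\max_{v\in\mathcal V,\ \|v\|\le1}\|\Pi v\|^2\le n/n'+o(1).$$
Hence each unit vector in the row space of $\Pi$ has squared projection at least $1-n/n'-o(1)$ on $\mathcal V^\perp$. It follows that $A\succeq b^2I$ for a constant $b\in(0,0.05)$ depending only on $\varepsilon$.

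The eigenvalues of $A$ interlace the $\sigma_a^2$. The function $\varphi$ is nonnegative, decreases on $(0,1]$ and increases on $[1,\infty)$. Therefore
$$J(A)\le\sum_{a\le n'}\varphi\{\max(\sigma_a,b)\}.$$
We have $\varphi''\le1+b^{-2}$ on $[b,\infty)$, and $(\varphi')^2\le C\varphi$ on $[0.1,2]$. Taylor's formula and the Cauchy–Schwarz inequality now give

$$J(A)\le\sum_a\varphi(\sigma_a^\circ)+C\sqrt F\,\|\sigma-\sigma^\circ\|+(1+b^{-2})\|\sigma-\sigma^\circ\|^2\le(1-\varepsilon/2)L.$$

Also, $\|A\|_{\rm op}\le\{2+o(\sqrt L)\}^2=o(L)$. Given $\Pi$ and the first $sM$ columns of $Y'$, the remaining columns of $Y$ are independent $N(0,I_n)$ vectors, and there are at least $K/2$ of them. Lemma A.6 shows that $S$ is masked w.h.p. ∎

**Proof of Corollary 3.1.** In (i), we may assume $\Delta_L\le1$. We have $n\le K$, and w.h.p. $\max_i\|y_i\|^2\le K$. Then $\omega\sqrt n\le1/2$, and (2) gives

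$$4\omega\operatorname{tr}V(\theta)\le4\omega K\Big(\sum_i\theta_i+\tau\Big)\le4K^{-15}\min_{i\in D}\theta_i.$$

Apply Theorem 3.3(i) and Theorem 2.1(i)–(ii).

For (ii), take a masked set $S$ from Theorem 3.3(ii). Put $\theta=c\mathbf 1_S$, with $c$ so large that $c/(sc+\tau)\ge\Delta_L$, and apply Theorem 2.1(iii). The last assertion follows in the same way from Theorem 3.2. ∎
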